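# NONCOMMUTATIVE POLYNOMIAL OPTIMIZATION BETWEEN THE BALL AND THE POLYDISC

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the noncommutative (nc) ball and polydisc, Cafuta, Klep and Povh proved a Nichtnegativstellensatz, reduced eigenvalue optimization to one semidefinite program (SDP), and produced matrix optimizers. These two sets are the endpoints $p=2$ and $p=\infty$ of the scale of nc $\ell^p$-balls $X_1^p+\dots+X_n^p\preceq1$. We ask what happens in between. For every $n\ge2$ and every even $p\ge4$ we prove:

1. some nc polynomial is nonnegative on the $\ell^p$-ball but is not a weighted sum of hermitian squares of any degree;
2. the nonnegative nc polynomials of degree at most $3p$ form a cone that is not semialgebraic, so no SDP describes it;
3. an explicit nc polynomial with integer coefficients attains its eigenvalue infimum at no tuple of matrices.

Nevertheless, for each nc polynomial, matrices of size $k$ come within $O(e^{-c\sqrt k})$ of the infimum.

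## 1. Introduction

Positivity of nc polynomials often has exact algebraic certificates. Helton [Hel02] showed that a polynomial which is positive semidefinite at all tuples of matrices is a sum of hermitian squares. Under archimedean constraints, strictly positive polynomials have weighted certificates [HM04], and this leads to a convergent hierarchy of SDPs for eigenvalue optimization [PNA10]. We are concerned with the constraints for which this limit process can be avoided.

### 1.1. Motivation

Cafuta, Klep and Povh [CKP12] established three properties of the nc ball and the nc polydisc:

* every nonnegative polynomial is a weighted sum of hermitian squares;
* one SDP computes the smallest eigenvalue of a polynomial;
* this eigenvalue is attained at a tuple of matrices.

For an even integer $p\ge 2$, consider the *nc $\ell^p$-ball*
$$\mathbb B_p=\bigcup_{k\in\mathbb N}\Big\{\underline A\in\mathbb S_k^n\ \Big|\ A_1^p+\dots+A_n^p\preceq1\Big\},$$
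where $\mathbb S_k$ is the space of real symmetric $k\times k$ matrices. Then $\mathbb B_2\subseteq\mathbb B_4\subseteq\cdots$. The first member is the ball, and the closure of the union, taken in each size, is the polydisc $\mathbb B_\infty$. *Which of the three properties hold for the intermediate sets?*

There are reasons to expect that they all do. The map $A_j\mapsto\operatorname{sign}(A_j)|A_j|^{p/2}$ identifies $\mathbb B_p$ with $\mathbb B_2$, so the two sets have the same universal $C^*$-algebra. Moreover, $\mathbb B_p$ is given by one strictly feasible inequality with separated variables, and no relations are imposed.

### 1.2. Contribution

We show that all three properties fail whenever $n\ge2$ and $p\ge4$ is even (Theorems 3.1, 4.1 and 5.1). What remains is fast approximation by matrices (Proposition 2.1).

The certificates of [CKP12] extend to domains of monic linear matrix inequalities [HKM12], also with operator coefficients [JKM26]. The closest work on nonconvex sets is by Helton, Klep and McCullough [HKM16]. For the bent TV screen $X^2+Y^4\preceq1$ they show that two classical spectrahedral lifts do not give the matrix convex hull, and that this hull is dense in the operator convex hull.

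Each kind of failure has precedents in other settings. Certificates need not exist for general constraints [KS07]. For Bell inequalities, where commutation relations are imposed, the SDP hierarchy need not terminate [FKM+25, Pak26, Cha26]. Alekseev, Netzer and Thom [ANT19] constructed nc semialgebraic sets whose convex hulls are not semialgebraic. Courtney and Shulman [CS19] showed that elements of a residually finite-dimensional $C^*$-algebra need not attain their norm in finite dimensions, although polynomials in free unitaries always do [FNT14]. To our knowledge, none of the three failures was known for an $\ell^p$-ball.

Our proofs rest on a rigidity of the boundary of $\mathbb B_p$. Finitely many relations, imposed on one vector, can force infinitely many others. Lemma 4.2 is the algebraic form of this fact, and Lemma 3.3 is a quantitative form.

### 1.3. Reader's guide

Notation and the approximation result are in §2. Certificates are treated in §3, SDPs in §4, and optimizers in §5. Sections 4 and 5 do not depend on §3.

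## 2. Notation and Preliminaries

Unless stated otherwise, $n\ge2$, $p\ge4$ is an even integer, and $\gamma:=2/p\in(0,\frac12]$.

### 2.1. Nc polynomials and quadratic modules

Let $\mathbb R\langle\underline X\rangle$ be the free algebra on $X_1,\dots,X_n$, with the involution $*$ that reverses words. We write $\operatorname{Sym}\mathbb R\langle\underline X\rangle_d$ for its symmetric elements of degree at most $d$, and $[f,g]=fg-gf$. Put
$$S:=1-\sum_jX_j^p,\qquad M:=\Big\{\sum_ig_i^*g_i+\sum_ih_i^*Sh_i\ \Big|\ g_i,h_i\in\mathbb R\langle\underline X\rangle\Big\},$$
with finite sums. The truncation $M_s$ of the quadratic module $M$ allows only summands of degree at most $2s$.

The tuples of size $k$ in $\mathbb B_p$ form the set $\mathbb B_p(k)$. Tuples of bounded self-adjoint operators on real Hilbert spaces with $S(\underline A)\succeq0$ form the class $\mathbb B_p^{\rm op}$. For symmetric $f$ let
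$$f_\star:=\inf\{\langle f(\underline A)\xi,\xi\rangle\mid\underline A\in\mathbb B_p,\ \|\xi\|=1\}.$$

### 2.2. Matrices approximate operators

The following is a quantitative relative of the density theorem in [HKM16, §7.3]. The proof uses the standard exactness property of rational Krylov spaces.

**Proposition 2.1.** *For each $f\in\mathbb R\langle\underline X\rangle$ there are $K,c>0$ with the following property. Given $\underline A\in\mathbb B_p^{\rm op}$, a unit vector $\xi$ and $k\in\mathbb N$, there are $\underline A'\in\mathbb B_p(k)$ and a unit vector $\xi'$ with*
$$|\langle f(\underline A')\xi',\xi'\rangle-\langle f(\underline A)\xi,\xi\rangle|\le Ke^{-c\sqrt k}.$$
*In particular, for symmetric $f$, the number $f_\star$ is also the infimum over $\mathbb B_p^{\rm op}$.*

*Proof.* Let $\phi(t)=\operatorname{sign}(t)|t|^\gamma$. For $\beta>0$, the error of best uniform approximation to $x^\beta$ on $[0,1]$ by rational functions of degree $N$ is $O(e^{-2\pi\sqrt{\beta N}})$ [Sta03]. So there is a rational $\rho$ of degree at most $2N$ with $|\rho(t)-|t|^{1-\gamma}|\le\eta$ on $[-1,1]$, where $0<\eta=O(e^{-c'\sqrt N})$ and $c'>0$. Put $R(t)=t/(\rho(t)+2\eta)$. With $y=|t|^{1-\gamma}$ and $\theta=\gamma/(1-\gamma)\le1$,
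$$|\phi(t)-R(t)|\le\frac{3\eta\,y^\theta}{y+3\eta}\le(3\eta)^\theta=:\epsilon\qquad(|t|\le1).$$
Write $R=R_1/R_2$, where $\deg R_i\le2N+1$ and $R_2$ has no zero in $[-1,1]$.

Let $T_j=\phi^{-1}(A_j)$, so that $\sum T_j^2\preceq1$. Let $E$ be spanned by the vectors $w(\underline A)\xi$, for words $w$ of length at most $\deg f$, and let
$$E'=\operatorname{span}\{T_j^iR_2(T_j)^{-1}v\mid v\in E,\ 1\le j\le n,\ 0\le i\le2N+1\}.$$
Then $E\subseteq E'$ and $\dim E'=O(N)$. The compressions $T_j'$ of the $T_j$ to $E'$ satisfy $\sum T_j'^2\preceq1$. Hence $A_j':=\phi(T_j')$ defines a point of $\mathbb B_p$.

For $v\in E$ and $u=R_2(T_j)^{-1}v$ we have $T_j'^iu=T_j^iu$ for $i\le2N+1$. Thus $R(T_j')v=R(T_j)v$, and $\|A_j'v-A_jv\|\le2\epsilon\|v\|$. By induction, $\|w(\underline A')\xi-w(\underline A)\xi\|\le2\epsilon\deg w$ whenever $\deg w\le\deg f$. It remains to take $N$ proportional to $k$ and pad $\underline A'$ with zeros. Small $k$ are covered by increasing $K$. ∎

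### 2.3. Reduction to two letters

Suppose $f$ involves only $X_1,X_2$. Its values on $\mathbb B_p$ are the same for $n$ letters as for two. Setting $X_3=\dots=X_n=0$ turns a certificate in $n$ letters into one in two letters. It therefore suffices to prove our three theorems for $n=2$, and from now on
$$S=1-X^p-Y^p.$$
Once a pair of operators is fixed, we use the same symbol for a polynomial and for its value at that pair.

### 2.4. Semicircle laws

The semicircle law with center $c$ and radius $\varrho$ is the probability measure $\omega$ with density $\frac2{\pi\varrho^2}\sqrt{\varrho^2-(t-c)^2}$. Off its support, $g(z)=\int(t-z)^{-1}d\omega(t)$ satisfies
$$\frac{\varrho^2}4g^2-(c-z)g+1=0,\tag{1}$$
and $\varrho^2g(z)=2(c-z)-2\sqrt{(c-z)^2-\varrho^2}$ for real $z<c-\varrho$. If $U$ is the unilateral shift on $\ell^2$ and $e$ is the first basis vector, then $\omega$ is the spectral measure of $c+\frac\varrho2(U+U^*)$ at $e$.

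## 3. Failure of the Nichtnegativstellensatz

### 3.1. Main result

**Theorem 3.1.** *Let $n\ge2$ and let $p\ge4$ be even. There is a symmetric nc polynomial $f$ with $f|_{\mathbb B_p}\succeq0$ and $f\notin M$. Its infimum $f_\star=0$ is attained on $\mathbb B_p(2)$.*

**Corollary 3.2.** *For this $f$, no level of the SDP hierarchy is exact: $\sup\{\lambda\mid f-\lambda\in M_s\}<f_\star$ for all $s$.*

*Proof.* It suffices to see that $M_s$ is closed; compare [CKP12, Proposition 3.12]. Choose a tuple $\underline A$ of symmetric matrices at which the words of length at most $s$ are linearly independent, and scale it so that $S(\underline A)\succ0$. For $h\in M_s$, a fixed multiple of $\operatorname{tr}h(\underline A)$ bounds both Gram matrices of any representation of $h$ in $M_s$. Closedness follows by compactness. ∎

### 3.2. Proof of Theorem 3.1

We shall construct a polynomial that vanishes on a curve of $2\times2$ matrices and dominates an integral of rational conjugates of $S$. No finite certificate can reproduce this integral to first order along the curve.

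Put $C=X^{p/2}$. Let $(D,r)=(Y,4)$ if $p=4$, and $(D,r)=(Y^2,p/2)$ if $p\ge6$. In both cases
$$S=1-C^2-D^r,\qquad r\ge3,\tag{2}$$
and at least one of $C,D$ is an even power of a letter.

#### 3.2.1. A resolvent inequality

Let $\varphi=2\pi/r$ and $\zeta=e^{i\varphi}\notin\mathbb R$. Put $a=D\cos\varphi$ and $b=D\sin\varphi$, and define $N_t$ and $q_t$ by
$$N_t=(\zeta t-D)(\bar\zeta t-D)=(t-a)^2+b^2,\qquad t^r-D^r=N_tq_t.$$
Then $a$, $b^2$, $N_t$ and $q_t$ are real polynomials in $t$ and $Y^2$. For $p=4$ this holds because $a=0$ and $q_t=t^2-Y^2$.

In this section $\omega$ is the semicircle law on $[2,6]$. For $t\in[2,6]$ we have $N_t\succeq1$ on $\mathbb B_p$. Set
$$G_j=\int t^jN_t^{-1}\,d\omega(t)\qquad(j=0,1).$$
These are continuous even functions of $Y$. We write $G_j(y)$ for their values at $y\in[-1,1]$.

**Lemma 3.3.** *There are $q,\beta_i,\beta_{i0},\beta_{i1}\in\mathbb R[D]$ such that, for every pair in $\mathbb B_p$ and every real vector $u$,*
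$$\begin{aligned}\sin^2\varphi\int&\Big(\|S^{1/2}N_t^{-1}u\|^2+\|S^{1/2}N_t^{-1}Cu\|^2\Big)d\omega(t)\\&\le\big\langle(Sq+C[C,q])u,u\big\rangle+\sum_{i=1}^{r-1}\big\langle[D^i,C]u,\ (\beta_i+\beta_{i0}G_0+\beta_{i1}G_1)Cu\big\rangle.\end{aligned}\tag{3}$$

*Proof.* Fix $t\in[2,6]$, and put $\delta=t^r-1\ge1$ and $W=t^r-D^r=\delta+C^2+S$. In the complexified space let
$$\eta_1=(\zeta t-D)^{-1}u,\qquad\eta_2=(\zeta t-D)^{-1}Cu,\qquad c_i=W\eta_i.$$
Expanding the squares, and using that $\langle c_i,\eta_i\rangle=\langle W\eta_i,\eta_i\rangle$ is real, gives
$$\begin{aligned}&\delta\langle S\eta_1,\eta_1\rangle+\langle S\eta_2,\eta_2\rangle+\|c_1-\delta\eta_1-C\eta_2\|^2+\delta\|C\eta_1-\eta_2\|^2\\&\qquad=\|c_1\|^2-\delta\langle c_1,\eta_1\rangle-\langle c_2,\eta_2\rangle+2\operatorname{Re}\langle c_2-Cc_1,\eta_2\rangle.\end{aligned}\tag{4}$$
We have $\operatorname{Im}\eta_1=-t\sin\varphi\,N_t^{-1}u$ and $\operatorname{Im}\eta_2=-t\sin\varphi\,N_t^{-1}Cu$. So the integral of the left side of (4) dominates the left side of (3).

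The first three terms on the right of (4) add up to
$$\langle(Wq_t-\delta q_t-Cq_tC)u,u\rangle=\langle(Sq_t+C[C,q_t])u,u\rangle.$$
Accordingly, take $q=\int q_t\,d\omega$.

Next, $c_2-Cc_1=[(\bar\zeta t-D)q_t,\,C]u$ and $\eta_2=(\bar\zeta t-D)N_t^{-1}Cu$. Hence the last term of (4) has the form
$$\sum_{i=1}^{r-1}\langle[D^i,C]u,\ B_i(t,D)N_t^{-1}Cu\rangle$$
with fixed real polynomials $B_i$. Divide $B_i$ by $N_t$, which is monic and quadratic in $t$. Call the remainder $\beta_{i0}+t\beta_{i1}$, and let $\beta_i$ be the integral of the quotient. Integration now gives (3). ∎

#### 3.2.2. Two algebraic functions

Regard $a,b$ as functions of $y\in[-1,1]$. Then
$$\int\frac{d\omega(t)}{t-(a+ib)}=(G_1-aG_0)+ibG_0.$$
Insert this into (1), with $c=4$ and $\varrho=2$. For $y\ne0$, and then for all $y$ by continuity, the imaginary part yields
$$G_1(1+2G_0)=4G_0+2aG_0^2.\tag{5}$$
Eliminating $G_1$ from the real part yields $\Pi(y,G_0(y))=0$, where
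$$\Pi(y,z)=z(1+z)\big(b^2(1+2z)^2+(4-a)^2\big)-(1+2z)^2.$$
This is a polynomial in $y^2$ and $z$. For $z>0$,
$$\frac{\partial}{\partial z}\frac{\Pi(y,z)}{(1+2z)^2}=b^2(1+2z)+\frac{(4-a)^2}{(1+2z)^3}>0.$$
Since $G_0>0$, it follows that
$$\Pi(y,z)=(z-G_0(y))\sum_{k=0}^3\Lambda_k(y)z^k,\tag{6}$$
where the $\Lambda_k$ are continuous and $\sum_k\Lambda_k(y)z^k>0$ for $|y|\le1$ and $z>0$.

#### 3.2.3. A curve of matrices

Let $z_0=G_0(1/2)$, and define the nc polynomials
$$Z=z_0+\varepsilon(XY+YX),\qquad V=1+2Z.$$
Here $\varepsilon>0$ is so small that $V$ and $L:=\sum_k\Lambda_k(Y)Z^k$ have uniformly bounded inverses on $\mathbb B_p$. Such an $\varepsilon$ exists because both are uniformly positive definite for $\varepsilon=0$, and $\|XY+YX\|\le2$.

For $y$ in a small interval around $1/2$, put $x=(1-y^p)^{1/p}$ and choose $\theta$ with $2\varepsilon xy\cos\theta=G_0(y)-z_0$. Let $\Gamma\subseteq\mathbb B_p(2)$ consist of the pairs
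$$X=x\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad Y=y\begin{bmatrix}\cos\theta&\sin\theta\\\sin\theta&-\cos\theta\end{bmatrix}.$$
On $\Gamma$ we have $S=0$, the squares $X^2,Y^2$ are scalar, and $Z$ is the scalar $G_0(y)$.

Let $I$ be the two-sided ideal of all nc polynomials vanishing on $\Gamma$. It is closed under $*$. It contains $S$, $[C,D]$, all commutators with $Y^2$ or $Z$, and $\Pi(Y,Z)$. In the last expression the powers of $Z$ are written on the right.

#### 3.2.4. Negligible vectors

Let $\mathcal W$ be the set of words of length at most $6$. For a pair $(X,Y)\in\mathbb B_p$ and a vector $\xi$, put
$$v=V\xi,\qquad\mathcal E=\sum_{w\in\mathcal W}\int\Big(\|S^{1/2}N_t^{-1}wv\|^2+\|S^{1/2}N_t^{-1}Cwv\|^2\Big)d\omega(t).$$
Call a vector $T=T(X,Y,\xi)$ *negligible* if there are $K>0$ and finitely many $k_i\in I$, all independent of $(X,Y,\xi)$, such that
$$\|T\|^2\le K\Big(\mathcal E+\sum_i\|k_i\xi\|^2\Big).$$
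Write $T\approx T'$ if $T-T'$ is negligible. This equivalence relation respects sums and left multiplication by uniformly bounded operators. Such operators include nc polynomials, continuous functions of $Y$, and the inverses of $V$ and $L$.

**Lemma 3.4.** *For $j=0,1$ and $w\in\mathcal W\cup C\mathcal W$ we have $G_jwv\approx wG_jv$.*

*Proof.* The operator $R_t=(t^r-1+C^2)^{-1}$ is a contraction commuting with $X$. From $(R_t^{-1}+S)N_t^{-1}=q_t$ we obtain $N_t^{-1}=R_tq_t-R_tSN_t^{-1}$. For $H\in\{X,C\}$ and any vector $u$, it follows that
$$N_t^{-1}Hu-HN_t^{-1}u=R_t[q_t,H]u-R_tSN_t^{-1}Hu+HR_tSN_t^{-1}u.\tag{7}$$
Take $u=wv$, where $w\in\mathcal W$ and $Hw\in\mathcal W\cup C\mathcal W$. Multiply (7) by $t^j$ and integrate.

The first term on the right gives a negligible vector, because $[q_t,H]wV$ is a polynomial in $t$ with coefficients in $I$. The other two give vectors of squared norm $O(\mathcal E)$, by the Cauchy–Schwarz inequality and $\|S\|\le1$. Thus $G_jHwv\approx HG_jwv$.

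Since $Y$ commutes with $G_j$, induction on the length proves the claim for $\mathcal W$. Taking $H=C$ then proves it for $C\mathcal W$. ∎

**Lemma 3.5.** *We have $G_0v\approx Zv$ and $G_1v\approx(4Z+2aZ^2)\xi$.*

*Proof.* For $k\le3$, the power $Z^k$ lies in the span of $\mathcal W$. By Lemma 3.4 and (6),
$$L(Z-G_0)v\approx\sum_{k=0}^3\Lambda_k(Y)\big(Z^{k+1}-G_0Z^k\big)v=\Pi(Y,Z)V\xi\approx0.$$
Multiplying by $L^{-1}$ proves the first claim. Consequently $G_0^2v\approx G_0Zv\approx ZG_0v\approx Z^2v$. Now (5) gives
$$\begin{aligned}VG_1v&\approx G_1Vv\approx G_1(1+2G_0)v=(4G_0+2aG_0^2)v\\&\approx(4Z+2aZ^2)V\xi\approx V(4Z+2aZ^2)\xi.\end{aligned}$$
Multiply by $V^{-1}$. ∎

**Proposition 3.6.** *There is a symmetric $f\in I$ such that, on $\mathbb B_p$,*
$$f\succeq\int VN_t^{-1}SN_t^{-1}V\,d\omega(t).\tag{8}$$

*Proof.* Sum (3) over $u=wv$ with $w\in\mathcal W$. By Lemmas 3.4 and 3.5, each $G_jCwv$ differs by a negligible vector from a fixed polynomial applied to $\xi$. Moreover, $Sq+C[C,q]$ and the $[D^i,C]$ lie in $I$. Hence
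$$\mathcal E\sin^2\varphi\le\langle f_0\xi,\xi\rangle+\sum_l\langle k_l\xi,T_l\rangle,$$
where the sum is finite, $f_0,k_l\in I$, and the $T_l$ are negligible. We may symmetrize $f_0$.

Apply $\langle k_l\xi,T_l\rangle\le\epsilon\|T_l\|^2+\|k_l\xi\|^2/(4\epsilon)$ with a small $\epsilon>0$. After enlarging the finite family $\{k_l\}\subseteq I$, we get
$$\tfrac12\mathcal E\sin^2\varphi\le\Big\langle\Big(f_0+K\sum_lk_l^*k_l\Big)\xi,\xi\Big\rangle$$
for a constant $K$. A positive multiple $f$ of the polynomial on the right satisfies $\langle f\xi,\xi\rangle\ge\mathcal E$. The term $w=1$ of $\mathcal E$ gives (8). ∎

#### 3.2.5. Concluding the proof of Theorem 3.1

The polynomial $f$ of Proposition 3.6 is nonnegative on $\mathbb B_p$ and vanishes on $\Gamma$. Suppose that
$$f=\sum_ig_i^*g_i+\sum_{i=1}^mh_i^*Sh_i.\tag{9}$$
Evaluation on $\Gamma$ shows that every $g_i$ lies in $I$.

Let $(X_0,Y_0)$ be the direct sum of $m+1$ points of $\Gamma$ with distinct parameters $y_0,\dots,y_m$. Let $e_k$ be the first basis vector of the $k$th summand, and let $H_+$ be the span of the $e_k$. Then $X_0=X_+\oplus X_-$ on $H_+\oplus H_+^\perp$, with $X_+\succ0$. Choose $\xi$ with $V(X_0,Y_0)\xi=\sum_ke_k$. As $\dim H_+>m$, some nonzero $e\in H_+$ is orthogonal to all $h_i(X_0,Y_0)\xi$.

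For small $\tau\ge0$ let
$$X_\tau=(X_+^p-\tau ee^*)^{1/p}\oplus X_-.$$
Then $X_\tau=X_0+O(\tau)$ and $S(X_\tau,Y_0)=\tau ee^*\succeq0$. By (9) and the choice of $e$,
$$\langle f(X_\tau,Y_0)\xi,\xi\rangle=O(\tau^2).$$
By (8), the same quantity is at least
$$\tau\int\big\langle N_t(Y_0)^{-1}V(X_\tau,Y_0)\xi,\ e\big\rangle^2d\omega(t).$$
Divide by $\tau$ and let $\tau\to0$. With $d_k=y_k^{p/r}$ we obtain
$$\sum_{k=0}^m\frac{\langle e_k,e\rangle}{(t-\zeta d_k)(t-\bar\zeta d_k)}=0\qquad(2\le t\le6).$$
The $d_k$ are distinct positive numbers, so the denominators have pairwise disjoint zero sets. Thus all $\langle e_k,e\rangle$ vanish, contradicting $e\ne0$. ∎

## 4. Optimization over the $\ell^p$-ball is not a single SDP

### 4.1. Main result

Corollary 3.2 concerns one particular hierarchy. The next theorem excludes all semidefinite formulations.

**Theorem 4.1.** *Let $n\ge2$, let $p\ge4$ be even, and let $d\ge3p$. The cone*
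$$\mathcal P_d=\{f\in\operatorname{Sym}\mathbb R\langle\underline X\rangle_d\mid f|_{\mathbb B_p}\succeq0\}$$
*is not semialgebraic. Consequently no SDP of fixed size, with data depending semialgebraically on $f$, has optimal value $f_\star$ for all $f\in\operatorname{Sym}\mathbb R\langle\underline X\rangle_d$.*

For $p\ge6$ we keep $(C,D,r)=(X^{p/2},Y^2,p/2)$. For $p=4$ we now interchange the letters and take $(C,D,r)=(Y^2,X,4)$. Thus (2) still holds, and in §§4–5 both $C$ and $D$ are polynomials in $X$ and $Y^2$.

### 4.2. Propagation of relations

**Lemma 4.2.** *Let $C,D$ be bounded self-adjoint operators with $S=1-C^2-D^r\succeq0$, where $r\ge3$. Suppose that*
$$Sv=SCv=0,\qquad CD^jv=D^jCv\quad(1\le j\le r-1).$$
*Then $v$ lies in a closed subspace of $\ker S$ that is invariant under $C$ and $D$.*

*Proof.* We first prove the following for any vector $w$.

$(*)$ If $Sw=0$ and $CD^jw=D^jCw$ for $j\le N$, then $SD^kw=0$ for $k\le N-1$.

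Let $1\le k\le N-1$, and assume inductively that $SD^{k-1}w=0$. Then
$$\begin{aligned}\|CD^kw\|^2&=\langle D^{k+1}Cw,D^{k-1}Cw\rangle=\langle D^{k+1}w,C^2D^{k-1}w\rangle\\&=\langle D^{k+1}w,(1-D^r)D^{k-1}w\rangle=\langle D^kw,(1-D^r)D^kw\rangle.\end{aligned}$$
So $\langle SD^kw,D^kw\rangle=0$, and $S\succeq0$ gives $(*)$.

Now suppose that $CD^jv=D^jCv$ for $j\le N$, where $N\ge r-1$. For $k\le N-1$, statement $(*)$ gives $SD^kv=0$, and therefore
$$CD^k(Cv)=C^2D^kv=(1-D^r)D^kv=D^kC(Cv).\tag{10}$$
Applying $(*)$ to $Cv$ gives $SD^kCv=0$ for $k\le N-2$. Since $r\ge3$, we may take $k=N+1-r$. For this $k$,
$$C(1-D^r)D^kv=C^3D^kv=C^2D^kCv=(1-D^r)D^kCv.$$
Hence $CD^{N+1}v=D^{N+1}Cv$.

By induction, all these relations hold for all exponents. The closed span of the vectors $D^kv$ and $D^kCv$ lies in $\ker S$, and it is invariant by (10). ∎

### 4.3. A sharp inequality

Fix $0<\sigma\le\frac12$, and put $\alpha=1-2\sigma$. Let $\omega_\sigma$ be the semicircle law on $[\alpha,1]$. For $j=0,1$ define
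$$m_j(\sigma)=\int u^{\gamma+j}d\omega_\sigma(u),\qquad h_{\sigma,j}=(X^p-\alpha)X^{2+jp}+Y^{p-1}X^{2+jp}Y.$$
Also define
$$g_\sigma=(S-\sigma)^2+YSY+YCSCY+\sum_{i=1}^{r-1}\big([C,D^i]Y\big)^*\big([C,D^i]Y\big)\in M.$$
Both $g_\sigma$ and $h_{\sigma,0}$ have degree at most $3p$.

A pair in $\mathbb B_p^{\rm op}$ together with a unit vector $\xi$ will be called a *$\sigma$-admissible triple* if $\langle g_\sigma\xi,\xi\rangle=0$. Equivalently, $S\xi=\sigma\xi$ and the vector $v=Y\xi$ satisfies the hypotheses of Lemma 4.2.

**Proposition 4.3.** *Every $\sigma$-admissible triple satisfies*
$$\langle h_{\sigma,0}\xi,\xi\rangle\ge\sigma m_0(\sigma),\qquad\langle h_{\sigma,1}\xi,\xi\rangle\le\sigma m_1(\sigma).\tag{11}$$
*In finite dimensions both inequalities are strict. There is a $\sigma$-admissible triple with $S=\sigma\xi\xi^*$ for which both are equalities.*

*Proof.* Put $P=X^p$ and $Q=1-Y^p$. Then $0\preceq P\preceq Q\preceq1$ and $Q-P=S$. By Lemma 4.2, $Y\xi$ lies in a closed subspace that is invariant under $P$ and $Q$ and on which they agree. Therefore
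$$X^{2+jp}Y\xi=P^{\gamma+j}Y\xi=Q^{\gamma+j}Y\xi.$$
Let $\mu,\nu$ be the spectral measures of $P,Q$ at $\xi$. Since $Q$ commutes with $Y$,
$$\langle h_{\sigma,j}\xi,\xi\rangle=\int u^{\gamma+j}d\lambda(u),\qquad d\lambda:=(u-\alpha)\,d\mu+(1-u)\,d\nu.$$
From $Q\xi=P\xi+\sigma\xi$ we find $\int d\lambda=\sigma$ and $\int u\,d\lambda=\sigma(1-\sigma)$. So the signed measure $\sigma\omega_\sigma-\lambda$ annihilates $1$ and $u$. For $\tau>0$ let
$$\Delta(\tau)=\int\frac{d(\sigma\omega_\sigma-\lambda)(u)}{u+\tau}.$$
As in the usual proof of the Löwner–Heinz inequality [Bha97, Chapter V], we use the formula
$$u^\gamma=\frac{\sin\pi\gamma}\pi\int_0^\infty\frac{u}{u+\tau}\,\tau^{\gamma-1}d\tau.$$
With Fubini's theorem and the two vanishing moments, it gives
$$\langle h_{\sigma,j}\xi,\xi\rangle-\sigma m_j(\sigma)=(-1)^j\,\frac{\sin\pi\gamma}\pi\int_0^\infty\tau^{\gamma+j}\Delta(\tau)\,d\tau\qquad(j=0,1).\tag{12}$$

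To determine the sign of $\Delta$, put
$$\psi=1+\sigma\langle(P+\tau)^{-1}\xi,\xi\rangle,\qquad\chi=1-\sigma\langle(Q+\tau)^{-1}\xi,\xi\rangle.$$
Since $S\succeq0$ and $S\xi=\sigma\xi$, we have $Q\succeq P+\sigma\xi\xi^*$. Inversion reverses the order, so the inversion formula for a rank one perturbation gives $\chi\ge1/\psi$. Equality holds if $S=\sigma\xi\xi^*$. By the definition of $\lambda$ and by §2.4,
$$\begin{aligned}\sigma\int\frac{d\lambda}{u+\tau}&=1+\alpha+2\tau-(\alpha+\tau)\psi-(1+\tau)\chi,\\\sigma^2\int\frac{d\omega_\sigma}{u+\tau}&=1+\alpha+2\tau-2\sqrt{(\alpha+\tau)(1+\tau)}.\end{aligned}$$
Subtracting, we obtain
$$\sigma\Delta(\tau)\ge\Big(\sqrt{(\alpha+\tau)\psi}-\sqrt{(1+\tau)/\psi}\Big)^2,\tag{13}$$
with equality if $S=\sigma\xi\xi^*$. This proves (11).

As $\Delta$ is continuous, equality in either part of (11) forces
$$\psi(\tau)^2=\frac{1+\tau}{\alpha+\tau}\qquad(\tau>0).\tag{14}$$
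In finite dimensions $\psi$ is a rational function, so (14) is impossible.

It remains to construct the extremal triple. With $U,e$ as in §2.4, let
$$J=1-\sigma+\tfrac\sigma2(U+U^*),\qquad J_\pm=J\pm\tfrac\sigma2ee^*.$$
The symmetric matrices $U+U^*\pm ee^*$ have absolute row sums equal to $2$. Hence $\alpha\preceq J_\pm\preceq1$. On $\ell^2\oplus\ell^2$ define
$$X=\begin{bmatrix}J_-^{1/p}&0\\0&J_+^{1/p}\end{bmatrix},\qquad Y=\begin{bmatrix}0&(1-J_+)^{1/p}\\(1-J_+)^{1/p}&0\end{bmatrix},\qquad\xi=\begin{bmatrix}e\\0\end{bmatrix}.\tag{15}$$
Then $S=\sigma\xi\xi^*$. The second summand contains $Y\xi$ and lies in $\ker S$. It is invariant under $X$ and $Y^2$, and these commute on it. So the triple is $\sigma$-admissible.

Let $\kappa=\frac\sigma2\langle(J+\tau)^{-1}e,e\rangle$. By (1), $\kappa+\kappa^{-1}=2(1-\sigma+\tau)/\sigma$. The rank one formula gives $\psi=(1+\kappa)/(1-\kappa)$, and so
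$$\psi^2=\frac{\kappa+\kappa^{-1}+2}{\kappa+\kappa^{-1}-2}=\frac{1+\tau}{\alpha+\tau}.$$
Thus $\Delta=0$ by the equality case of (13), and (12) finishes the proof. ∎

**Example 4.4.** For $p=4$ and $\sigma=\frac12$, every admissible triple satisfies
$$\langle(X^6+Y^3X^2Y)\xi,\xi\rangle\ge\frac{16}{15\pi},$$
and the triple (15) gives equality.

### 4.4. Concluding the proof of Theorem 4.1

**Lemma 4.5.** *The function $m_0$ is not algebraic on any subinterval of $(0,\frac12)$.*

*Proof.* By Euler's integral, $m_0(\sigma)=F(2\sigma)$, where
$$F(z)=\frac8\pi\int_0^1(1-zt)^\gamma\sqrt{t(1-t)}\,dt={}_2F_1\big(-\gamma,\tfrac32;3;z\big).$$
The finite singular points of the hypergeometric equation of $F$ are $0$ and $1$. A Puiseux series $\sum c_kz^k$ solves this equation exactly when
$$(k+1)(k+3)\,c_{k+1}=(k-\gamma)(k+\tfrac32)\,c_k\quad\text{for all }k.\tag{16}$$
The least exponent of a nonzero solution is therefore $0$ or $-2$. If $c_{-2}\ne0$, then (16) with $k=-2$ gives $c_{-1}\ne0$, while $k=-1$ gives $c_{-1}=0$. So the least exponent is $0$, and every Puiseux solution is a multiple of $F$.

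Suppose that $F$ is algebraic. Every branch of $F$ solves the equation and has a Puiseux expansion at $0$, so it is a multiple of $F$. In particular, continuation once around $1$ multiplies $F$ by a constant. Since $0<F(1)<\infty$, the Puiseux expansion at $1$ begins with a nonzero constant term. Hence the multiplier is $1$, and the singularity at $1$ is removable. Thus $F$ is entire and algebraic, and so it is a polynomial. But by (16) its Taylor series does not terminate. ∎

Let $\tilde h_\sigma=\frac12(h_{\sigma,0}+h_{\sigma,0}^*)$. We claim that, for $c\in\mathbb R$,
$$c\le\sigma m_0(\sigma)\iff\forall\epsilon>0\ \exists N>0:\ \ \tilde h_\sigma-c+\epsilon+Ng_\sigma\in\mathcal P_d.\tag{17}$$

Assume the right side. By Proposition 2.1, these polynomials are nonnegative on $\mathbb B_p^{\rm op}$. Evaluating them at (15) gives the left side.

Conversely, assume that the right side fails for some $\epsilon$. For each $N\in\mathbb N$ there are then a pair in $\mathbb B_p$ and a unit vector $\xi_N$ with
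$$\langle\tilde h_\sigma\xi_N,\xi_N\rangle+N\langle g_\sigma\xi_N,\xi_N\rangle<c-\epsilon.$$
On $\mathbb B_p$, the polynomial $g_\sigma$ is nonnegative and $\tilde h_\sigma$ is bounded. A Hilbert space ultraproduct of these triples is therefore $\sigma$-admissible and satisfies $\langle\tilde h_\sigma\xi,\xi\rangle\le c-\epsilon$. By (11), $c>\sigma m_0(\sigma)$. This proves (17).

The coefficients of $\tilde h_\sigma$ and $g_\sigma$ are polynomials in $\sigma$. If $\mathcal P_d$ were semialgebraic, then (17) and the Tarski–Seidenberg theorem [BCR98] would make $m_0$ a semialgebraic function. It would then be algebraic on some interval, contrary to Lemma 4.5.

Finally, the optimal value of an SDP of fixed size is a semialgebraic function of its data. Since $\mathcal P_d=\{f\mid f_\star\ge0\}$, the second assertion follows. ∎

## 5. Optimizers need not exist

We now combine the two inequalities (11) at $\sigma=\frac12$ so that their constants cancel. Put
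$$k=(3p+4)\big(X^{p+2}+Y^{p-1}X^2Y\big)-(6p+4)\big(X^{2p+2}+Y^{p-1}X^{p+2}Y\big).$$

**Theorem 5.1.** *Let $n\ge2$ and let $p\ge4$ be even. The polynomial*
$$f=4g_{1/2}+k^*Sk$$
*in the first two letters has integer coefficients and degree $5p+4$. It satisfies $f_\star=0$, but $f(\underline A)\succ0$ for every $\underline A\in\mathbb B_p$.*

*Proof.* We have $k=(3p+4)h_{1/2,0}-(6p+4)h_{1/2,1}$. The measure $\omega_{1/2}$ has density $\frac8\pi\sqrt{u(1-u)}$. In terms of the beta function,
$$\frac{m_1(1/2)}{m_0(1/2)}=\frac{\mathrm B(\gamma+\frac52,\frac32)}{\mathrm B(\gamma+\frac32,\frac32)}=\frac{\gamma+\frac32}{\gamma+3}=\frac{3p+4}{6p+4}.$$
By Proposition 4.3, $\langle k\xi,\xi\rangle=0$ for the triple (15) with $\sigma=\frac12$. By the same proposition, $\langle k\xi,\xi\rangle>0$ for every finite-dimensional $\frac12$-admissible triple.

At (15) we have $S=\frac12\xi\xi^*$, so $\langle f\xi,\xi\rangle=\frac12\langle k\xi,\xi\rangle^2=0$. Since $f\in M$, Proposition 2.1 gives $f_\star=0$.

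Suppose that $\langle f\xi,\xi\rangle=0$ for a pair of matrices in $\mathbb B_p$ and a unit vector $\xi$. Then the triple is $\frac12$-admissible and $Sk\xi=0$. Hence
$$\langle k\xi,\xi\rangle=2\langle k\xi,S\xi\rangle=2\langle Sk\xi,\xi\rangle=0,$$
a contradiction. ∎

**Example 5.2.** The proof is unaffected by positive rescaling of the summands of $f$. For $p=4$ we may therefore take $S=1-X^4-Y^4$ and
$$k=4(X^6+Y^3X^2Y)-7(X^{10}+Y^3X^6Y),$$
$$f=(2S-1)^2+YSY+Y^3SY^3+\sum_{i=1}^3\big([Y^2,X^i]Y\big)^*\big([Y^2,X^i]Y\big)+k^*Sk.$$
The least eigenvalue of $f$ over $\mathbb B_4(N)$ is positive for every $N$. By Proposition 2.1, it is $O(e^{-c\sqrt N})$.

## 6. Concluding remarks

Let $n\ge2$ and $p\in\{2,4,6,\dots\}\cup\{\infty\}$. Together with [CKP12], our results show that each of the following holds if and only if $p\in\{2,\infty\}$:

* every nc polynomial nonnegative on $\mathbb B_p$ lies in the quadratic module of the defining inequalities;
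* the cones $\mathcal P_d$ are all semialgebraic;
* every symmetric nc polynomial attains its eigenvalue infimum on $\mathbb B_p$.

For the ball and the polydisc, the nc theory is simpler than the commutative one. Here the comparison is reversed. On the plane region $x^p+y^p\le1$, minima are attained and the cones of nonnegative polynomials are semialgebraic. Moreover, every nonnegative polynomial on this region has a weighted sum of squares certificate, by a theorem of Scheiderer [Sch06].

We have not tried to minimize the degrees, and the polynomial of Theorem 3.1 involves constants that we did not compute. Our arguments do not cover the bent TV screen $X^2+Y^4\preceq1$. There, a presentation (2) with $r\ge3$ leaves neither $C$ nor $D$ an even power of a letter.

## References

[ANT19] V. Alekseev, T. Netzer, and A. Thom. Quadratic modules, $C^*$-algebras, and free convexity. *Trans. Amer. Math. Soc.*, 372, 2019. arXiv:1602.01618.

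[BCR98] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[Cha26] A. Chaturvedi. No finite NPA level characterizes the complete quantum set in the simplest Bell scenario. Preprint, arXiv:2607.14569.

[CKP12] K. Cafuta, I. Klep, and J. Povh. Constrained polynomial optimization problems with noncommuting variables. *SIAM J. Optim.*, 22(2):363–383, 2012.

[CS19] K. Courtney and T. Shulman. Elements of $C^*$-algebras attaining their norm in a finite-dimensional representation. *Canad. J. Math.*, 71, 2019. arXiv:1707.01949.

[FKM+25] M. Fanizza, L. Kroell, A. Mehta, C. Paddock, D. Rochette, W. Slofstra, and Y. Zhao. The NPA hierarchy does not always attain the commuting operator value. Preprint, arXiv:2510.04943.

[FNT14] T. Fritz, T. Netzer, and A. Thom. Can you compute the operator norm? *Proc. Amer. Math. Soc.*, 142, 2014.

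[Hel02] J.W. Helton. "Positive" noncommutative polynomials are sums of squares. *Ann. of Math. (2)*, 156(2):675–694, 2002.

[HKM12] J.W. Helton, I. Klep, and S. McCullough. The convex Positivstellensatz in a free algebra. *Adv. Math.*, 231, 2012. arXiv:1102.4859.

[HKM16] J.W. Helton, I. Klep, and S. McCullough. Matrix convex hulls of free semialgebraic sets. *Trans. Amer. Math. Soc.*, 368, 2016. arXiv:1311.5286.

[HM04] J.W. Helton and S.A. McCullough. A Positivstellensatz for non-commutative polynomials. *Trans. Amer. Math. Soc.*, 356(9):3721–3737, 2004.

[JKM26] A. Jindal, I. Klep, and S. McCullough. Operator-valued Positivstellensätze on matrix convex sets and free products of finite abelian groups. Preprint, arXiv:2604.27062.

[KS07] I. Klep and M. Schweighofer. A Nichtnegativstellensatz for polynomials in noncommuting variables. *Israel J. Math.*, 161:17–27, 2007.

[Pak26] A. Pakhunov. No finite level of the NPA hierarchy is exact for the doubly-tilted CHSH functional near the critical tilt. Preprint, arXiv:2607.13762.

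[PNA10] S. Pironio, M. Navascués, and A. Acín. Convergent relaxations of polynomial optimization problems with noncommuting variables. *SIAM J. Optim.*, 20(5):2157–2180, 2010.

[Sch06] C. Scheiderer. Sums of squares on real algebraic surfaces. *Manuscripta Math.*, 119:395–410, 2006.

[Sta03] H. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Math.*, 190:241–306, 2003.
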